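# What Adaptive Cluster Thresholding Can Miss: Worst-case Bounds for Cluster Forests in All-resolutions Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

All-resolutions Inference (ARI) gives a lower confidence bound on the true discovery proportion (TDP) of every set of voxels. Chen et al. (2022) turned it into a search method. They store the supra-threshold clusters in one forest and report the maximal ones whose bound reaches a threshold $\gamma$. We ask how much this loses relative to all connected clusters, and how much a different forest could recover. Say that a forest has loss at most $K$ if, for every $\gamma$, its report omits at most a fraction $K(1-q)/(1-\gamma)$ of each connected cluster with TDP bound $q$. On $m$ voxels, the worst-case loss of the supra-threshold forest is $\Theta(\sqrt m)$. No forest chosen from the ranks of the $p$-values alone, or without knowledge of the confidence level, improves on this order, whatever its computing time. A forest that uses both the $p$-values and the level can do much better. Loss 1 is always attainable, and we construct a forest with loss at most 9 (11 for 26-connectivity) in near-linear time, with unchanged error control and query time. Unless P = NP, loss arbitrarily close to 1 cannot be guaranteed in polynomial time on three-dimensional images.

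## 1 Introduction

All-resolutions Inference (Rosenblatt et al., 2018) bounds the proportion of active voxels, or true discovery proportion (TDP), in all regions of a brain image simultaneously. A researcher may therefore search the data for regions with a high bound without losing error control. Chen et al. (2022) made such a search fast. After $O(m\log m)$ preprocessing on $m$ voxels, their adaptive thresholding algorithm takes any threshold $\gamma$ and lists the maximal supra-threshold clusters with TDP bound at least $\gamma$, in time linear in the output.

The speed comes from a restriction. An image can have exponentially many clusters, meaning connected voxel sets, and ARI is valid for all of them. At most $m$ of them are supra-threshold clusters. These form a forest that depends only on the ranks of the $p$-values. The method guarantees that what it reports has a high TDP, but gives no guarantee about the other clusters that ARI would have certified.

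In this paper, we determine the worst-case cost of the restriction and how far it can be reduced. We measure it by the *loss* of a forest, defined in Section 2.3. The results for voxel images are as follows.

| Forest | Worst-case loss | Theorem |
|---|---|---|
| Supra-threshold clusters | $\Theta(\sqrt m)$ | 1 |
| Best forest that uses only ranks, or ignores the confidence level | $\Theta(\sqrt m)$ | 1, 2 |
| Best forest without restrictions | $1$ | 3 |
| Forest of Algorithm 2, built in near-linear time | at most 9 (11 for 26-connectivity) | 4 |
| Any forest built in polynomial time, if P ≠ NP | above a constant greater than 1 | 5 |

For supra-threshold clusters the failure is complete and occurs at every fixed $\gamma\in(0,1)$. The report can be empty although a cluster covering a constant fraction of the image has TDP bound $1-O(m^{-1/2})$. The lower bound in the second row, which uses thresholds close to 1, shows that no other treatment of the ranks achieves a smaller order of loss. The fourth row shows that it suffices to reorder the voxels in a way that depends on the confidence level, and then to run the existing algorithm.

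A similar restriction is familiar from scan statistics. The upper level set scan of Patil and Taillie (2004) searches supra-threshold clusters and can miss the best connected set (Speakman et al., 2015). Wu et al. (2016) related nonparametric connected scans to prize-collecting Steiner trees and proved NP-hardness. Those papers optimise a test statistic over a single set, whereas we compare one nested family with all clusters at all thresholds. In neuroimaging, Chen et al. (2026) apply fast retrieval of supra-threshold clusters to threshold-free cluster enhancement, and Higger (2026) tests the regions of a Ward hierarchy. The NP-hard problem of Goeman et al. (2023) is the evaluation of a different TDP bound on a given set. We know of no earlier bound on what a forest misses under ARI.

Our construction uses two classical ideas: the prices of greedy set cover (Chvátal, 1979), and the moat growing and pruning of Goemans and Williamson (1995). Near-linear implementations of the latter are due to Cole et al. (2001) and Hegde et al. (2015). We analyse a discrete version in full, because we need a guarantee for each cluster separately.

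Section 2 recalls ARI and defines the loss. Section 3 states the results, and Section 4 works out an example of realistic size. All proofs not given on the spot are in the Appendix.

## 2 All-resolutions Inference

### 2.1 Theory of ARI

Let $V$ be a set of $m$ vertices with $p$-values $p_v$, ordered as $p_{(1)}\le\dots\le p_{(m)}$. Let $\alpha\in(0,1)$ be the level, and write $[n]=\{1,\dots,n\}$. Put

$$h=\max\{i\in\{0,\dots,m\}: i\,p_{(m-i+j)}>j\alpha\text{ for all }j\in[i]\}$$

and, for integers $k\ge0$,

$$A_k=\{v\in V: hp_v\le(k+1)\alpha\}.$$

Under the Simes inequality, with probability at least $1-\alpha$, every $S\subseteq V$ contains at least $d(S)=\max_{k\ge0}(|S\cap A_k|-k)$ active vertices (Goeman and Solari, 2011; Goeman et al., 2019). The TDP bound of a non-empty set is $q(S)=d(S)/|S|$. We mostly use the corresponding upper bound on the number of false discoveries,

$$r(S)=|S|-d(S)=\min_{k\ge0}\bigl(k+|S\setminus A_k|\bigr).\tag{1}$$

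Thus $q(S)\ge\gamma$ if and only if $r(S)\le(1-\gamma)|S|$. The sets $A_k$ increase with $k$, so taking the larger of two minimisers gives

$$r(S\cup S')\le r(S)+r(S').\tag{2}$$

Two further facts follow directly from the definitions:

$$h\ge|\{v:p_v>\alpha\}|,\qquad\text{and}\qquad v\notin A_k\ \text{ if } p_v>\alpha\text{ and }k<h.\tag{3}$$

Most of our examples come from the following lemma.

**Lemma 1.** *Let $A\subsetneq V$, and let $k$ be an integer with $0\le k<|A|$. Suppose that $p_v=(k+1)\alpha/(k+1+|V\setminus A|)$ on $A$ and $p_v>\alpha$ elsewhere. Then $h=k+|V\setminus A|$, and $r(S)=\min\{|S|,\,k+|S\setminus A|\}$ for all $S\subseteq V$.*

### 2.2 Adaptive thresholding

Let $G=(V,E)$ be a graph. A *cluster* is a non-empty set $S$ whose induced subgraph $G[S]$ is connected. A *supra-threshold cluster* is a component of $G[\{v:p_v\le\theta\}]$ for some $\theta$. A *cluster forest* is a family of clusters in which any two are nested or disjoint. The supra-threshold clusters form such a family.

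**Query 1.** Given a cluster forest $\mathcal F$ and $\gamma\in[0,1]$, list the maximal sets among those $C\in\mathcal F$ with $q(C)\ge\gamma$.

We write $U_\gamma$ for the union of the listed clusters. Since ARI is simultaneous over all sets, the answer is statistically valid however $\mathcal F$ was chosen.

A *voxel graph* has $V\subset\mathbb Z^3$, with 6-, 18- or 26-connectivity. It is a *box* if $V$ is a product of three intervals, and a *cube* if $V=[s]^3$. Chen et al. (2022, Section 3) preprocess a voxel graph in $O(m\log m)$ time and $O(m)$ space, and then answer Query 1 for the supra-threshold forest in time linear in the output. Their forest construction uses only an ordering of $V$, and their calculation of $q$ is valid along any ascending chain of sets. The same bounds therefore hold for the forest of components of the initial segments of *any* ordering of $V$. We use their cost model, with unit-cost arithmetic and rounding, and write $a(m)$ for the inverse Ackermann function.

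Throughout, $\kappa\ge1$ is an integer such that no vertex has more than $\kappa$ pairwise non-adjacent neighbours. For 6-connectivity we take $\kappa=6$. For 18-connectivity we also take $\kappa=6$, since the neighbours of the origin are covered by six cliques. These are $\pm\{e_1,e_2,e_3\}$, where the $e_j$ are the unit vectors, and $\{(x,y,0),(x,0,z),(0,y,z)\}$ for signs with $xyz=1$. For 26-connectivity the eight octants give $\kappa=8$.

Deleting a vertex splits its component into at most $\kappa$ parts. Deleting the vertices of $S\setminus A$ one at a time therefore proves the next lemma.

**Lemma 2.** *For every cluster $S$ and every $A\subseteq V$, the graph $G[S\cap A]$ has at most $(\kappa-1)|S\setminus A|+1$ components.*

### 2.3 The loss of a cluster forest

Clusters that barely reach $\gamma$ may overlap in incompatible ways, so we cannot expect to report all of them. We can ask that a cluster whose bound is well above $\gamma$ is mostly reported.

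**Definition.** The *loss* of $\mathcal F$ is the infimum of all $K\ge0$ such that

$$(1-\gamma)\,|S\setminus U_\gamma|\le K\,r(S)\qquad\text{for all clusters }S\text{ and all }\gamma\in[0,1].\tag{4}$$

For $\gamma<1$, this says that the unreported fraction of $S$ is at most $K(1-q(S))/(1-\gamma)$. In particular, the answer meets every cluster with $1-q(S)<(1-\gamma)/K$.

If no cluster has $q=1$, then every forest has loss at least 1. To see this, let $S$ maximise $q$, and let $\gamma$ decrease to $q(S)$. The answer is empty for all these $\gamma$.

## 3 How far adaptive thresholding can be improved

### 3.1 Bounding the loss of supra-threshold clusters

By Equation (1), a cluster is charged $k$ false discoveries for the use of the voxels in $A_k$. If a few weak voxels cut a region into pieces, each piece is charged separately. Raising $\theta$ need not help, because the pieces may join the background before they join each other.

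**Theorem 1.**

*(a) For every graph, all $p$-values and every level, the supra-threshold forest has loss at most $1+\frac12\sqrt{(\kappa-1)m}$.*

*(b) Fix $\alpha,\gamma\in(0,1)$. On every sufficiently large cube there are $p$-values for which no supra-threshold cluster has $q\ge\gamma$, while some cluster $S$ of size $\lfloor\gamma m/10\rfloor$ has $r(S)\le2\lceil\sqrt m\rceil$. The loss is then $\Omega(\sqrt m)$.*

### 3.2 Bounding the loss of all rank-based forests

One might try to repair the forest by bridging small gaps, smoothing the ranks, or using another hierarchical clustering. The next theorem rules out all such repairs that use only ranks or that ignore $\alpha$.

**Theorem 2.** *Fix $\alpha\in(0,1)$. On every sufficiently large cube, with any of the three connectivities, the following hold.*

*(a) There are two assignments of $p$-values with the same ranks such that, at level $\alpha$, every cluster forest has loss $\Omega(\sqrt m)$ for at least one of them.*

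*(b) There is one assignment of $p$-values for which every cluster forest has loss $\Omega(\sqrt m)$ at one or both of the levels $\alpha$ and $\alpha/m$.*

With Theorem 1(a), this shows that the forest of Chen et al. (2022) has optimal worst-case loss in both classes, up to a constant factor.

The proof uses a long path made of alternating strong and weak segments. The strong segments can also be connected through a small set of background voxels. In one scenario the weak segments carry no evidence, and a good cluster must use the background. In the other they do carry evidence, and a good cluster must follow the path. Clusters of the two kinds can rarely contain one another, so a single forest cannot hold enough of both.

### 3.3 Ordering voxels by price

We now let the forest depend on the sets $A_k$. Call clusters $T_1,\dots,T_n$ with numbers $0\le\varepsilon_1\le\dots\le\varepsilon_n$ a *priced sequence* if

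$$r(T_i)\le\varepsilon_i\,\bigl|T_i\setminus(T_1\cup\dots\cup T_{i-1})\bigr|\qquad\text{for all }i.$$

The *price* $\rho_v$ is $\varepsilon_i$ for the first $T_i$ that contains $v$, and is infinite if there is none. The *price forest* consists of the supra-threshold clusters for $\rho$. TDP bounds are still calculated from the original $p$-values.

**Lemma 3.** *In the price forest of a priced sequence, $U_\gamma$ contains every vertex with $\rho_v\le1-\gamma$.*

*Proof.* A component $C$ of $G[\{v:\rho_v\le1-\gamma\}]$ is the union of those $T_i$ with $\varepsilon_i\le1-\gamma$ that it meets. The sets $T_i\setminus(T_1\cup\dots\cup T_{i-1})$ are disjoint, so Equation (2) gives $r(C)\le(1-\gamma)|C|$. ∎

Choosing the sequence greedily shows that the forest structure itself costs nothing.

**Theorem 3.** *For every graph, all $p$-values and every level, there is a price forest with loss at most 1.*

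### 3.4 Calculating prices in near-linear time

The greedy choice optimises over all clusters. Algorithm 1 replaces it by moat growing, for one value of $k$ and one price $\varepsilon$. The set $W$ holds the vertices that have no price yet.

Put $N=6\kappa$. The *atoms* are the components of $G[A_k]$ and the single vertices outside $A_k$. We contract each atom to a point, and identify a set of atoms with its union. An edge between two atoms has *length* $N$ times the number of its endpoints outside $A_k$. The algorithm grows an acyclic graph $H$ on the atoms, whose components are called *moats*. An edge *leaves* a set if exactly one of its endpoints lies in that set.

> **Algorithm 1.** GrowClusters$(k,\varepsilon,W)$
>
> 1. Give each component $C$ of $G[A_k]$ exactly $\lfloor N\varepsilon|C\cap W|\rfloor$ tokens, and call $C$ their *home*. Give every edge load 0, and let $H$ have no edges.
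> 2. Perform $Nk$ rounds, each consisting of the following steps.
>    - Call a moat *active* if it contains the home of an unspent token. Record every other moat as an *exhausted set*.
>    - Each active moat spends one of its tokens and adds 1 to the load of every edge that leaves it.
>    - Consider, one at a time, the edges whose load has now reached their length. Add each to $H$ if it joins two different moats.
> 3. For each moat that still has an unspent token, take its tree in $H$. As long as some exhausted set is left by exactly one edge of the tree, delete that set from the tree.
> 4. Return the vertex sets of the pruned trees.

**Lemma 4.** *Let $k\ge1$ be an integer and let $0<\varepsilon\le1$. Algorithm 1 returns disjoint clusters. Let $W'$ be the part of $W$ outside these clusters.*

*(a) Every returned cluster $T$ satisfies $r(T)\le\varepsilon|T\cap W|$.*

*(b) Every cluster $S$ satisfies $\varepsilon|S\cap A_k\cap W'|\le k+1+(\kappa+\frac43)|S\setminus A_k|$.*

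*(c) On a voxel graph with $k<2m$, the algorithm takes $O(m\,a(m))$ time and $O(m)$ space.*

Algorithm 2 applies this over geometric ranges of $k$ and $\varepsilon$. A vertex stops supplying tokens once it has a price. For this reason the loss does not accumulate over the calls.

> **Algorithm 2.** ComputePrices
>
> 1. Give price 0 to the vertices of $A_0$, and set $W\leftarrow V\setminus A_0$.
> 2. For $i=\lceil\log m/\log(1+1/N)\rceil$ down to 0, put $\varepsilon=(1+1/N)^{-i}$. For each $k=1,2,4,\dots$ below $2m$:
>    - call GrowClusters$(k,\varepsilon,W)$;
>    - give price $\varepsilon$ to the vertices of $W$ in the returned clusters, and remove them from $W$.
> 3. Give infinite price to the rest of $W$. Order $V$ by price, breaking ties arbitrarily, and return the forest of components of the initial segments.

**Theorem 4.** *The forest of Algorithm 2 has loss at most $\kappa+3$. On a voxel graph this is 9 for 6- and 18-connectivity, and 11 for 26-connectivity. On such graphs, the forest can be built and preprocessed in $O(m\,a(m)\log^2m)$ time and $O(m)$ space, after which Query 1 takes time linear in its output.*

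*Remark.* The new answer need not contain the supra-threshold answer, but this can be arranged for a single given $\gamma<1$. Start the priced sequence with the supra-threshold answer, which covers $A_0$, at price $\varepsilon=1-\gamma$. Then run the loop over $k$ once with this $\varepsilon$. By the proof of Theorem 4, the components of the priced vertices have $q\ge\gamma$ and satisfy (4) at this $\gamma$ with $K=\kappa+3$. This takes $O(m\,a(m)\log m)$ time.

### 3.5 Searching all clusters exactly

The constant in Theorem 4 cannot be brought down to that of Theorem 3 in polynomial time, unless P = NP.

**Theorem 5.** *Fix a rational level $\alpha$ and any of the three connectivities. Consider three-dimensional boxes with rational $p$-values.*

*(a) For each fixed rational $\gamma\in(0,1)$, it is NP-complete to decide whether some cluster has $q\ge\gamma$.*

*(b) There is a constant $\eta_0>0$ such that, unless P = NP, no polynomial-time algorithm always returns a cluster forest with loss at most $1+\eta_0$.*

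## 4 Illustration

Take a cube of side 61 and $\alpha=0.05$. Then $m=226981$, close to the size of the Go/No-go dataset of Chen et al. (2022). Let $S$ be a solid subcube of side 21. Removing its three central planes leaves a set $A$ made of eight blocks of 1000 voxels. Apply Lemma 1 with $k=1000$ and with $p_v=1$ outside $A$. The voxels of $A$ then have $p\approx2.3\times10^{-4}$, or $z\approx3.5$.

ARI gives $q(S)=7000/9261>0.75$. The supra-threshold clusters are the eight blocks, each with $q=0$, and the whole image, with $q=7000/226981$. Adaptive thresholding therefore reports nothing for any $\gamma\ge0.031$.

For Algorithm 2, connect the blocks by seven voxels of the central planes, and apply Lemma 4(b) to the resulting cluster with $k=1024$. This gives $\varepsilon|A\cap W'|<1091$. Some price $\varepsilon$ lies between $0.145$ and $0.15$, and for this price $|A\cap W'|<8000$. By Lemma 3, the answer is non-empty for every $\gamma\le0.85$.

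## 5 Discussion

We have shown that supra-threshold clusters have the best order of worst-case loss among rank-based forests, and that this order is $\sqrt m$. Ordering voxels by price reduces the loss to a constant, at the cost of a factor $a(m)\log m$ in the preprocessing bound. Theorems 3 and 4 use only Equation (1) with nested sets $A_k$. They therefore also apply to the permutation-based bounds of Blain et al. (2022) and Andreella et al. (2023).

These are worst-case results. We have not run Algorithm 2 on fMRI data, and its gain on smooth images may be small. The loss measures coverage and not shape, and a reported cluster may contain thin bridges between its parts.

Two questions remain open. The best loss attainable in polynomial time lies between $1+\eta_0$ and $\kappa+3$ if P ≠ NP, and we do not know its value. Also, Theorem 2 is asymptotic and uses the thresholds $0.999$ and $1-\Theta(m^{-1/2})$. It does not exclude a better rank-based forest for one fixed $\gamma$, although Theorem 1(b) shows that the supra-threshold forest is not such a forest.

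## Appendix

### Proof of Lemma 1

Let $n=k+|V\setminus A|$, so that $n\ge k+1$. The common $p$-value on $A$ is $p=(k+1)\alpha/(n+1)$, and

$$k\alpha<np<(k+1)\alpha.$$

The $n$ largest $p$-values are $k$ copies of $p$ followed by values above $\alpha$. Hence $i=n$ satisfies the condition defining $h$.

For $i=n+1+t\le m$ with $t\ge0$, take $j=k+1+t$. Then $p_{(m-i+j)}=p_{(|A|)}=p$. Moreover $ip\le j\alpha$, because $(n+1+t)(k+1)\le(k+1+t)(n+1)$. So the condition fails for every $i>n$, and $h=n$.

It follows that $A_j=\emptyset$ for $j<k$ and $A_j=A$ for $k\le j<n$. The terms of Equation (1) with index $j\ge n$ are at least $n\ge k+|S\setminus A|$. This gives the formula for $r$. ∎

### A path in the cube

**Lemma 5.** *Let $G$ be a sufficiently large cube with any of the three connectivities, and let $\ell=\lceil\sqrt m\rceil$. There is an induced path $P$ with $m/5\le|P|\le m/2$ that consists of an even number of consecutive segments of $\ell$ voxels. There is also a cluster $Z$ with $|Z|\le2\ell$ that meets every segment.*

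*Proof.* Let $V=[s]^3$. A *row* is a set $\{2,\dots,s-1\}\times\{y\}\times\{z\}$ with $y$ and $z$ even. List the rows by increasing $z$, and within successive layers by alternately increasing and decreasing $y$. Join consecutive rows by one voxel whose last two coordinates lie halfway between theirs, alternating between the two ends of the rows. Its first coordinate is $2$ or $s-1$ for 6-connectivity, and $1$ or $s$ otherwise.

Distinct rows are non-adjacent, and so are distinct joining voxels. Each joining voxel is adjacent to just the two row ends that it joins. We thus obtain an induced path of $(\frac14+o(1))m$ voxels, which we shorten to a multiple of $2\ell$.

A segment contains $(1+o(1))\sqrt s$ consecutive complete rows, lying in at most two layers. It therefore contains $w=\lfloor\sqrt s/3\rfloor$ consecutive rows of one layer, and one of these has $y$ divisible by $2w$. Let $Z$ be the union of the line $\{2\}\times[s]\times\{1\}$ and the columns $\{2\}\times\{y\}\times[s]$ with $y$ divisible by $2w$. Then $Z$ is connected and meets every segment, and $|Z|\le s+s^2/(2w)=(\frac32+o(1))\ell$. ∎

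### Proof of Theorem 1

(a) Put $\varepsilon=1-\gamma$. For a cluster $S$, let $k$ attain the minimum in Equation (1), and write $b=|S\setminus A_k|$ and $r=k+b$.

Each component $Q$ of $G[S\cap A_k]$ lies in a component $C$ of $G[A_k]$. The latter is a supra-threshold cluster with $r(C)\le k$. Hence $Q\subseteq U_\gamma$ unless $\varepsilon|Q|<k$. By Lemma 2,

$$\varepsilon|S\setminus U_\gamma|\le b+\bigl((\kappa-1)b+1\bigr)k\le r+\tfrac14(\kappa-1)r^2.$$

The left side is also at most $m$. Since $\min\{x,y\}\le\sqrt{xy}$, it is at most $r+\frac12r\sqrt{(\kappa-1)m}$.

(b) Let $S$ consist of the first $\lfloor\gamma m/10\rfloor$ voxels of the path in Lemma 5. Obtain $A$ from $S$ by deleting every $\ell$-th voxel. Apply Lemma 1 with $k=\ell$ and with $p_v=1$ outside $A$. Then $r(S)\le\ell+m/\ell\le2\ell$.

The components of $G[A]$ have fewer than $\ell$ voxels, so they have $q=0$. The only other supra-threshold cluster is $V$, and $q(V)\le|A|/m<\gamma$. Thus $U_\gamma$ is empty, and the loss is at least $(1-\gamma)|S|/(2\ell)=\Omega(\sqrt m)$. ∎

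*Remark.* The ties outside $A$ are inessential. The set $S$ lies in the lower half of the cube. Give the voxels outside $A$ increasing $p$-values above $\alpha$, starting with the upper half, and then always choosing a neighbour of the component that contains the upper half. Every supra-threshold cluster then lies in $A$, avoids $A$, or contains the upper half. In each case it has $q<\gamma$.

### Proof of Theorem 2

Take $P$, $Z$ and $\ell$ from Lemma 5. Let $X$ be the union of the odd-numbered segments, $Y$ the union of the even-numbered ones, and $B=V\setminus P$. Then $|X|=|Y|\ge m/10$ and $|B|\ge m/2$.

For any cluster $C$, Lemma 2 with $\kappa\le8$ splits $C\cap P$ into at most $7|C\cap B|+1$ subpaths of $P$. On each subpath, the numbers of voxels in $X$ and in $Y$ differ by at most $\ell$. Hence

$$\bigl||C\cap X|-|C\cap Y|\bigr|\le\ell\,\bigl(7|C\cap B|+1\bigr).\tag{5}$$

**Two scenarios.**

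- In scenario I the level is some $\alpha_1$. We have $p_v=4\ell\alpha_1/m$ on $X$, and $p_v>\alpha_1$ elsewhere.
- In scenario II the level is $\alpha$. The $p$-values on $X$, $Y$ and $B$ are $4\ell\alpha/m^2$, $4\alpha/m$ and $1$.

For part (b), the $p$-values of scenario II give scenario I at level $\alpha_1=\alpha/m$. For part (a), the values $4\ell\alpha/m$, $(1+\alpha)/2$ and $1$ have the same ranks and give scenario I with $\alpha_1=\alpha$. So it suffices to show that any cluster forest $\mathcal F$ has loss $\Omega(\sqrt m)$ in one of the scenarios.

Write $r_1$ and $r_2$ for the two versions of $r$. In both scenarios $m/2\le h\le m$, by (3). In scenario I we have $X\subseteq A_{4\ell}$, and $A_k=\emptyset$ for $k<\ell$. In scenario II we have $P\subseteq A_3$ and $Y\cap A_0=\emptyset$. In particular, the clusters $X\cup Z$ and $P$ satisfy

$$r_1(X\cup Z)\le6\ell,\qquad r_2(P)\le3.\tag{6}$$

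Put $\eta=10^{-3}$. Say that $C\in\mathcal F$ has *type 1* if $r_1(C)\le\eta|C|$. Say that it has *type 2* if it meets $Y$ and $r_2(C)\le\eta|C|/\ell$. For either type, a minimiser $k$ in Equation (1) is at most $\eta m<h$, so the second part of (3) applies.

**Type 1.** Here $A_k\subseteq X$. Also $k\ge\ell$, since otherwise $r_1(C)\ge|C|$. Hence $\ell+|C\setminus X|\le\eta|C|$. By (5),

$$7\ell|C\cap B|\ge|C|-2|C\setminus X|-\ell\ge(1-2\eta)|C|.$$

Every cluster of type 1 therefore satisfies

$$|C|\le8\ell|C\cap B|,\qquad|C\cap Y|\le\eta|C|.\tag{7}$$

**Type 2.** Here $r_2(C)\ge1$ because $C$ meets $Y$, and $r_2(C)\ge|C\cap B|$ because $A_k\subseteq P$. So $\ell$ and $\ell|C\cap B|$ are both at most $\eta|C|$. By (5), the numbers $|C\cap X|$ and $|C\cap Y|$ differ by at most $8\eta|C|$, and their sum is at least $(1-\eta)|C|$. Every cluster of type 2 therefore satisfies

$$\ell|C\cap B|\le\eta|C|,\qquad|C\cap X|\ge|C|/3,\qquad|C\cap Y|\ge|C|/3.\tag{8}$$

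**The types overlap little.** Let $R_i$ be the union of the clusters of type $i$. The maximal clusters of each type are disjoint, so (7) holds for $R_1$ and (8) holds for $R_2$.

Two members of $\mathcal F$ that intersect are nested. Thus $R_1\cap R_2$ is covered by the maximal type 1 clusters contained in $R_2$ and the maximal type 2 clusters contained in $R_1$. The former have total size at most $8\ell|R_2\cap B|\le8\eta m$. The latter have total size at most $3|R_1\cap Y|\le3\eta m$. Hence

$$|R_1\cap R_2|\le11\eta m.$$

**Conclusion.** Suppose first that $|Y\setminus R_2|\ge m/20$. In scenario II with $\gamma=1-\eta/\ell$, we have $U_\gamma\cap Y=R_2\cap Y$. Taking $S=P$ in (4) and using (6) shows that the loss is at least $\eta m/(60\ell)$.

Otherwise $|R_2|\ge m/20$, so $|R_2\cap X|\ge m/60$ by (8). It follows that

$$|X\setminus R_1|\ge m/60-11\eta m\ge m/200.$$

In scenario I with $\gamma=1-\eta$, we have $U_\gamma=R_1$. Taking $S=X\cup Z$ shows that the loss is at least $\eta m/(1200\ell)$. Both bounds are $\Omega(\sqrt m)$. ∎

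### Proof of Theorem 3

Start with $W=V$. While $W$ is non-empty, choose a cluster $T_i$ that meets $W$ and minimises $r(T_i)/|T_i\cap W|$. Let $\varepsilon_i$ be this minimum, and remove $T_i$ from $W$. The minima do not decrease as $W$ shrinks, so this is a priced sequence.

Fix $\gamma$, and let $W_\gamma=\{v:\rho_v>1-\gamma\}$. By Lemma 3, $V\setminus U_\gamma\subseteq W_\gamma$. If $W_\gamma$ is non-empty, it is the value of $W$ at the first step with $\varepsilon_i>1-\gamma$. The choice made at that step shows that $r(S)\ge(1-\gamma)|S\cap W_\gamma|$ for every cluster $S$. This gives (4) with $K=1$. ∎

### Proof of Lemma 4

Moats only grow, and a token is spent by a moat that contains its home. This gives the following fact.

> (∗) If the home of a token lies in an exhausted set $D$, then the token is spent by a moat contained in $D$.

Each pruning step removes one side of a tree edge. By (∗), it never removes the home of a token that is still unspent at the end. The returned sets are therefore disjoint clusters.

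**(a)** Let $T$ be a pruned tree, and let $n_t$ be the number of active moats that meet $T$ in round $t$. Since $T$ contains the home of a token that is never spent, $n_t\ge1$.

A token spent by a moat that meets $T$ has its home in $T$. Otherwise its home would lie in an exhausted set deleted from this tree, and by (∗) the moat would avoid $T$. Hence

$$\sum_{t=1}^{Nk}n_t\le N\varepsilon|T\cap W|.$$

In round $t$, each moat that meets $T$ does so in a subtree, because both are subtrees of $H$. Contract these subtrees. The result is a tree with $n_t$ active nodes and, say, $n'_t$ inactive nodes. No inactive node has degree 1, because pruning has finished. None has degree 0, because $n_t\ge1$. The degrees of the active nodes therefore sum to at most

$$2(n_t+n'_t-1)-2n'_t=2n_t-2.$$

This sum is the load added to the edges of $T$ in round $t$. Every edge of $H$ has load at least its length. So the total length of $T$ is at most $2N\varepsilon|T\cap W|-2Nk$.

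Each vertex of $T\setminus A_k$ is an exhausted set from the first round, so it has degree at least 2 in $T$. The total length of $T$ is therefore at least $2N|T\setminus A_k|$. Combining the two estimates gives

$$r(T)\le k+|T\setminus A_k|\le\varepsilon|T\cap W|.$$

**(b)** Let $b=|S\setminus A_k|$, and suppose that $S$ meets $g$ components of $G[A_k]$. We may assume $g\ge1$. By Lemma 2, $g\le(\kappa-1)b+1$.

The $b+g$ atoms that meet $S$ are spanned by a tree $J$ with $b+g-1\le\kappa b$ edges. The degrees in $J$ of the $g$ components sum to at least $g-1$. The degrees of the other $b$ atoms thus sum to at most $2b+g-1\le(\kappa+1)b$. So $J$ has length at most $N(\kappa+1)b$.

The load of an edge grows by at most 2 per round, and stops growing after the round in which it reaches the length. It therefore never exceeds the length by more than 1. Consequently, the total load on $J$ is at most $N(\kappa+1)b+\kappa b$.

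A moat that spends a token from one of the $g$ components either contains all of $J$, or adds load to an edge of $J$. The first case occurs at most once per round. So at most $Nk+N(\kappa+1)b+\kappa b$ of these tokens are spent.

A component outside the returned clusters has all its tokens spent, by step 3 and (∗). Rounding in step 1 costs less than one token per component. Hence

$$N\varepsilon|S\cap A_k\cap W'|\le Nk+N(\kappa+1)b+\kappa b+g\le Nk+N(\kappa+1)b+2\kappa b+1.$$

Dividing by $N=6\kappa$ proves (b).

**(c)** Maintain the moats in a disjoint-set structure (Tarjan, 1975). Each moat has linked lists of its tokens and incident edges, which are concatenated when moats merge. Every active moat contains one from the preceding round, so the list of active moats can be updated at a cost proportional to the number of tokens just spent.

When an active moat scans an edge, either the edge is internal and is dropped from the list, or its load increases. The latter happens at most $2N+1$ times per edge. There are at most $Nm$ tokens and $2Nm$ rounds. Steps 1 and 2 therefore take $O(m\,a(m))$ time.

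For step 3, root each surviving tree at the home of an unspent token. The exhausted sets inside it are subtrees that avoid the root, so each has a unique top atom. For each atom $x$, record the last round $t(x)$, if any, in which an inactive moat has top atom $x$. There are fewer than $2m$ distinct moats, so one pass over the merge history finds all these values.

The largest exhausted set with top $x$ consists of the atoms joined to $x$ by edges added before round $t(x)$. Visit the atoms bottom-up, maintaining the latest insertion round of an edge in each remaining subtree. Delete the subtree at $x$ if $t(x)$ exists and all edges of that subtree were added before round $t(x)$.

Each such deletion is a valid pruning step. No further step is possible afterwards, because an exhausted set left by exactly one edge would contain the whole remaining subtree at its top atom. Pruning thus takes linear time, and all storage is $O(m)$. ∎

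### Proof of Theorem 4

The components of $G[A_0]$ have $r=0$. By Lemma 4(a), these components followed by the returned clusters form a priced sequence. The output contains its price forest, so Lemma 3 applies.

Fix $\gamma$ and a cluster $S$. Write $r(S)=k_0+b_0$ with $b_0=|S\setminus A_{k_0}|$. If $k_0=0$, then $|S\setminus U_\gamma|\le b_0$, since $A_0\subseteq U_\gamma$. If $k_0\ge1$ and $1-\gamma<1/m$, the left side of (4) is below $1\le r(S)$.

In the remaining case, Algorithm 2 uses a price $\varepsilon$ with $\varepsilon\le1-\gamma\le(1+1/N)\varepsilon$. It also uses a power of two $k$ with $k_0\le k\le2k_0-1$. Let $W'$ be the set of unpriced vertices after the call with these parameters. Lemma 3 gives $V\setminus U_\gamma\subseteq W'$. Since $|S\setminus A_k|\le b_0$, Lemma 4(b) yields

$$(1-\gamma)|S\setminus U_\gamma|\le b_0+\Bigl(1+\frac1{6\kappa}\Bigr)\Bigl(2k_0+\bigl(\kappa+\tfrac43\bigr)b_0\Bigr)\le(\kappa+3)(k_0+b_0).$$

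On a voxel graph there are $O(\log^2m)$ calls, each costing $O(m\,a(m))$ time, and they can share their storage. The remaining preprocessing and the queries are those of Chen et al. (2022), applied to the new ordering as described in Section 2.2. ∎

### Proof of Theorem 5

We use the following theorem of Petrank (1994) on three-dimensional matching. There is a constant $\delta\in(0,\frac12]$ for which it is NP-hard to distinguish two kinds of families of triples on $[3n]$:

- *yes-instances*, which contain $n$ disjoint triples;
- *no-instances*, in which every disjoint subfamily has at most $(1-\delta)n$ triples.

We may assume that $n$ exceeds any given constant and that every element lies in some triple. The reduction embeds in a box the classical reduction from exact cover to Steiner trees (Karp, 1972).

**The drawing.** Suppose there are $t$ triples, and let $\Lambda$ be a positive integer chosen below. In the unit lattice, draw the line $\{x\}\times[0,t+\Lambda]\times\{0\}$ for each element $x\in[3n]$. Also draw a hub line $\{0\}\times[0,t]\times\{0\}$.

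The $i$-th triple $\{x_1<x_2<x_3\}$ gets a *centre* at $(x_1,i,1)$ and four arms in the plane $y=i$. In $(x,z)$-coordinates, the arms are

$$\begin{aligned}&(x_1,1)\to(x_1,0),&&(x_1,1)\to(0,1)\to(0,0),\\&(x_1,1)\to(x_2,1)\to(x_2,0),&&(x_1,1)\to(x_1,2)\to(x_3,2)\to(x_3,0).\end{aligned}$$

Arms meet one another only at their centre, and meet the lines only at their ends.

**The voxels.** Define a linear map $\phi$ by the images of the unit vectors $e_1,e_2,e_3$:

- $e_1,e_2,e_3$ for 6-connectivity;
- $(1,1,0),(1,-1,0),(0,0,1)$ for 18-connectivity;
- $(1,1,1),(1,1,-1),(1,-1,1)$ for 26-connectivity.

In each case the six vectors $\pm\phi(e_j)$ are neighbours of the origin, and positive integer multiples of two different ones are never adjacent. Also $\|\phi(u)\|_\infty\ge\|u\|_\infty$ for all $u$.

Put $\lambda=8n+2$. Replace each unit segment from $u$ to $u+e_j$ in the drawing by the voxels $\phi(\lambda u+ie_j)$ for $0\le i\le\lambda$. Let $V$ be their bounding box, and let $A$ consist of these voxels except the centres.

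Disjoint unit segments give voxels at $\ell_\infty$-distance at least $\lambda$, and different arms are non-adjacent once their centre is removed. So the components of $G[A]$ are sets $Q_0,\dots,Q_{3n}$, where $Q_x$ comes from line $x$ and the arms ending on it. For $x\ge1$, the part of the line with $y>t$ gives $Q_x$ a tail of $L=\lambda\Lambda$ voxels. The number $M$ of voxels of $A$ outside the tails is polynomial and does not depend on $\Lambda$.

**Clusters.** For a cluster $S$, let $b=|S\setminus A|$, and let $g$ be the number of sets $Q_1,\dots,Q_{3n}$ that it meets. In a yes-instance, adding the centres of $n$ disjoint triples to $A$ gives a cluster $S^*$ with $b=n$. We claim that in a no-instance

$$b\le8n\quad\Longrightarrow\quad g\le2b+(1-\delta)n.\tag{9}$$

This is clear for $b=0$, when $g\le1$. Otherwise, consider a component of $G[S\setminus A]$. Any two voxels adjacent to it are within distance $8n+1<\lambda$. The unit segments that give its neighbours in $A$ therefore intersect pairwise. As the lattice has no triangles, these segments share an endpoint. So the elements $x\ge1$ for which $Q_x$ is adjacent to this component all lie in one triple.

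Each $Q_x$ that meets $S$ is adjacent to such a component. The $g$ elements are thus covered by at most $b$ triples. A maximal disjoint subfamily of these has $\nu\le(1-\delta)n$ members, and each other triple adds at most two elements. Hence $g\le3\nu+2(b-\nu)$, which proves (9).

In both parts below, we assign $p$-values by Lemma 1, with $p_v=1$ outside $A$. For $\varepsilon<1$, a cluster then has $q(S)\ge1-\varepsilon$ exactly when $k+b\le\varepsilon|S|$. In both parts $\Lambda$ can be taken polynomial in the input size.

**(a)** The problem lies in NP, since $q(S)$ can be calculated in polynomial time. Put $\varepsilon=1-\gamma$. Choose $\Lambda$ so that $\varepsilon L\ge n+1$, and let $k=\lfloor\varepsilon|A|-\gamma n\rfloor$. Then $q(S)\ge\gamma$ is equivalent to

$$\gamma b+\varepsilon|A\setminus S|\le\varepsilon|A|-k,$$

where the right side lies in $[\gamma n,\gamma n+1)$. In a yes-instance, $S^*$ satisfies this inequality.

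Conversely, a cluster that satisfies it has $b<n+1/\gamma$. It cannot miss a whole tail, so $g=3n$. In a no-instance, (9) would give $\delta n<2/\gamma$, which is false for large $n$.

**(b)** Let $k=n$ and $\varepsilon=\frac2{3L}(1+\delta/8)$, with $\Lambda$ so large that $\varepsilon(M+8n)\le1$. Put $\eta_0=\delta/9$.

In a yes-instance, $r(S^*)=2n$ and $\varepsilon|S^*|\ge(1+\delta/8)\,2n$. By (4), a forest with loss at most $1+\eta_0$ has a non-empty answer at $\gamma=1-\varepsilon$.

In a no-instance, suppose that some cluster has $q\ge1-\varepsilon$. Using $g\le3n$, we get

$$n+b\le\varepsilon(gL+M+b)\le\tfrac23g+\tfrac14\delta n+\varepsilon(M+b).\tag{10}$$

The right side is at most $3n+1+b/8$. Hence $b\le8n$, and so $\varepsilon(M+b)\le1$. Averaging the bound in (9) and the bound $g\le3n$ with weights $\frac34$ and $\frac14$ gives

$$\tfrac23g\le n+b-\tfrac12\delta n.$$

Substituting in (10) yields $\delta n\le4$, which is false for large $n$. So every forest has an empty answer at $\gamma=1-\varepsilon$.

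One query to a forest with loss at most $1+\eta_0$ therefore distinguishes yes-instances from no-instances. ∎
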